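# ONE LOSS, TWO ATTACKS: A SHORT PROOF OF THE RESIDUAL FRONTIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For ridge regression on fixed graph representations, a node whose presence in training is hard to detect can have a label that is easy to recover after deletion. The residual frontier theorem of Anonymous (2026) gives both exposures exactly, together with the largest noise level at which both attacks can succeed. Its proof expands a rank-one matrix inverse and then treats clipped and unclipped predictions separately. We prove the full theorem without either step. The normal equations show that training on a node rescales its residual. The clipped release reports the positive part of the signed residual, and taking positive parts commutes with this rescaling. Both attacks are then threshold tests on one Gaussian variable. The proof is self-contained, and the same lines give the source paper's separate result on anti-predicted labels.

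## 1 INTRODUCTION

Adding a labeled node to a ridge regression moves the prediction at that node toward its label. A membership attacker tries to detect this movement. A reconstruction attacker, acting after deletion, tries to read the label from the prediction's starting point. The closer the starting point is to the label, the less movement there is to detect.

Theorem 1 of *Beyond Membership: Blind Spot in Graph Unlearning Audits* (Anonymous, 2026; below, the *source paper*) makes this exact for predictions that are clipped and released with Gaussian noise. Most of its proof goes into finding the two released means. It computes the retrained weights by the Sherman–Morrison formula, converts the in-sample residual into a leave-one-out residual, and splits into cases according to whether the retained prediction overshoots the label.

Why do the cases give the same formula? Measured from the true label, training is a multiplication by a nonnegative number, and clipping is the map $x\mapsto\max\{x,0\}$. These operations commute, so there is no need to ask whether a prediction was clipped.

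**Contributions.**

1. **A shorter proof at full strength.** We obtain both exposure formulas, the frontier and the sharp noise threshold without a matrix inversion identity or a case distinction.
2. **One argument for two regimes.** The proof of the exposure formulas works for every retained margin at least $-1$. It therefore also proves Proposition 2 of the source paper. This range cannot be enlarged.

## 2 RELATED WORKS

**Leave-one-out identities.** The effect of one observation on a least-squares fit is classical (Plackett, 1950; Cook, 1977). One known way to avoid Sherman–Morrison replaces the omitted label by its prediction and observes that the minimizer stays fixed (Craven & Wahba, 1979; Golub et al., 1979; see Hastie, 2020, §7). Another uses the exactness of a Newton step for a quadratic objective, as Guo et al. (2020) do for data removal. Our first step is this Newton step taken from the refit to the trained model, which is the familiar recursive least-squares update. We claim no novelty for it.

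**Residuals and privacy.** Yeom et al. (2018) relate membership and attribute inference to overfitting, and study attacks that threshold a prediction error. Wang (2019) expresses per-instance sensitivity in linear regression through leverage and leave-one-out error. Dorseuil et al. (2026) use these quantities to assess membership vulnerability. The frontier between membership and post-deletion reconstruction is due to the source paper.

**Gap.** The source paper's proof is the only proof of the frontier that we know. The classical shortcuts shorten its algebra but leave its clipping analysis in place. We remove that analysis by viewing the release as a noisy hinge loss. Clipping and the hinge loss are standard companions in classification (Steinwart & Christmann, 2008). The observation here is that positive homogeneity carries the leave-one-out identity through the clip.

## 3 THEORETICAL ANALYSIS

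This section fixes the model and states the theorem. The complete proof is in Appendix A.1.

### 3.1 Preliminaries and Threat Model

**Data, learner, deletion.** Each node $u$ of a finite training set $L$ has a fixed representation $\phi_u\in\mathbb R^d$ and a label $y_u\in\{\pm1\}$. The graph enters only through the representations, which may be arbitrary. For $\lambda>0$, the ridge weights $w$ are defined by

$$Hw=\sum_{u\in L}y_u\phi_u,\qquad H:=\lambda I+\sum_{u\in L}\phi_u\phi_u^\top .$$

For a target $v\in L$, the refit $w_{-v}$ solves the same system with $v$ omitted from both sums.

**Observation channel.** Querying weights $w'$ at $v$ returns

$$z=\operatorname{clip}(\phi_v^\top w')+\sigma g,\qquad g\sim\mathcal N(0,1),\quad\sigma>0,$$

where $\operatorname{clip}(t):=\max\{-1,\min\{1,t\}\}$. The dataset is fixed, and all probabilities are over $g$.

**Membership game.** The attacker must decide from one query whether $w'=w$ or $w'=w_{-v}$. Its optimal advantage $\mathrm{Adv}_{\mathrm{MIA}}$ is the total variation distance $\sup_A|P(A)-Q(A)|$ between the two laws $P,Q$ of $z$.

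**Reconstruction game.** The attacker queries $w_{-v}$ once and outputs $\operatorname{sign}(z)$. Its accuracy is $a_{\mathrm{rec}}:=\mathbb P[\operatorname{sign}(z)=y_v]$.

**Assumption 1** (Alignment)**.** The retained margin $m_v:=y_v\phi_v^\top w_{-v}$ is nonnegative.

### 3.2 The Frontier from the Released Loss

The leverage, the leave-one-out residual and the released unexplained fraction are

$$h_v:=\phi_v^\top H^{-1}\phi_v,\qquad r_v:=y_v-\phi_v^\top w_{-v},\qquad \tilde s_v:=\max\{y_vr_v,0\}.$$

Since $y_vr_v=1-m_v$, Assumption 1 gives $\tilde s_v\in[0,1]$. Write $F$ for the standard Gaussian distribution function and $z_\delta:=F^{-1}(1-\delta)$.

**Theorem 1** (Residual frontier; Anonymous, 2026)**.** *Under Assumption 1,*

$$\mathrm{Adv}_{\mathrm{MIA}}=2F\Big(\frac{h_v\tilde s_v}{2\sigma}\Big)-1,\qquad a_{\mathrm{rec}}=F\Big(\frac{1-\tilde s_v}{\sigma}\Big).\tag{1}$$

*At fixed $h_v$ and $\sigma$, the first is nondecreasing in $\tilde s_v$ and the second is strictly decreasing. The pair lies on the curve*

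$$\mathrm{Adv}_{\mathrm{MIA}}=2F\Big(\frac{h_v}{2\sigma}\big(1-\sigma F^{-1}(a_{\mathrm{rec}})\big)\Big)-1.\tag{2}$$

*For $\delta\in(0,\frac12)$, some $\tilde s_v\in[0,1]$ makes both quantities in (1) at least $1-\delta$ if and only if*

$$\sigma\,(h_vz_\delta+2z_{\delta/2})\le h_v.\tag{3}$$

*When $h_v>0$, the advantage is strictly increasing in $\tilde s_v$, the curve is strictly decreasing, and (3) reads $\sigma\le(z_\delta+2z_{\delta/2}/h_v)^{-1}$.*

The source paper states the threshold in the last form. Form (3) also covers $h_v=0$, where the curve is flat and joint success is impossible.

The proof follows one variable, the *released loss* $\ell:=1-y_vz$. It is Gaussian, with mean $\tilde s_v$ under the refit and mean $(1-h_v)\tilde s_v$ under the trained model. Reconstruction succeeds when $\ell<1$, and the best membership test compares $\ell$ with the midpoint of the two means.

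## 4 COMPARISON: WHAT THE PROOF NO LONGER NEEDS

Table 1 compares our argument with the source proof, and with the proof obtained by inserting the classical label-replacement shortcut into it. We count only the work needed for Theorem 1. The source's lemmas also contain white-box and tail statements that the theorem does not use.

| | Source proof | With label replacement | Appendix A.1 |
|---|---|---|---|
| Relating the two fits | Sherman–Morrison, expansion, conversion between residuals | Auxiliary dataset, invariance of the minimizer, linearity in the labels | One rearranged equation |
| Bounds on $h_v$ | Stated without proof | Still to be supplied | Proved by $h_v\ge h_v^2$ |
| Clipping | Cases $m_v\in[0,1]$ and $m_v>1$ | Same cases | One scalar identity |
| Extension to $m_v\in[-1,0)$ | A third case | A third case | Same identity |

Table 1: The steps that determine the two released means.

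Once the means are known, the midpoint test and the inversion of $F$ are the standard steps that the source also uses. The theorem was already elementary, and the saving lies in reaching those steps.

## 5 CONCLUSION

The residual frontier follows from one fact: training on a node multiplies the mean of its released loss by $1-h_v$. The normal equations give this factor, and homogeneity preserves it under clipping. Two threshold tests then give the two exposures.

## 6 AI USE STATEMENT

This note, including its proofs, was written by an AI language model. The proofs use no numerical computation and have not been machine-checked.

## A THEORY: PROOFS AND SCOPE

Throughout, $\phi,h,r,s$ stand for $\phi_v,h_v,r_v,\tilde s_v$.

### A.1 Proof of Theorem 1

**Training rescales the residual.** The refit is defined by $(H-\phi\phi^\top)w_{-v}=Hw-y_v\phi$, which rearranges to

$$w=w_{-v}+rq,\qquad q:=H^{-1}\phi .$$

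The margin $y_v\phi^\top w'$ is therefore $1-c\,y_vr$, with $c=1$ for the refit and $c=1-h$ for the trained model. Both values of $c$ lie in $[0,1]$, because $H\succeq\phi\phi^\top$ gives $h=q^\top Hq\ge(\phi^\top q)^2=h^2$.

**Clipping preserves the factor.** Assumption 1 implies $y_vr\le2$, so both margins are at least $-1$, and

$$1-\operatorname{clip}(1-c\,y_vr)=\max\{c\,y_vr,0\}=cs .$$

Since clip is odd and the noise is symmetric,

$$\ell:=1-y_vz\ \sim\ \mathcal N(cs,\sigma^2).\tag{4}$$

**Both attacks threshold $\ell$.** The sign attacker is correct exactly when $\ell<1$. For $c=1$ this has probability $F((1-s)/\sigma)$.

The map $z\mapsto\ell$ is an affine bijection, so it preserves total variation. The two means in (4) are $s-hs$ and $s$. The trained density is at least the refit density to the left of their midpoint, and at most the refit density to its right. The left half-line thus attains the total variation:

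$$\mathrm{Adv}_{\mathrm{MIA}}=F\Big(\frac{hs}{2\sigma}\Big)-F\Big(-\frac{hs}{2\sigma}\Big)=2F\Big(\frac{hs}{2\sigma}\Big)-1 .$$

This proves (1). Substituting $s=1-\sigma F^{-1}(a_{\mathrm{rec}})$ gives (2). All the monotonicity claims follow because $F$ is strictly increasing.

**Joint success.** By (1), both exposures are at least $1-\delta$ exactly when

$$\sigma z_\delta\le1-s\qquad\text{and}\qquad2\sigma z_{\delta/2}\le hs .$$

Adding $h$ times the first inequality to the second gives (3). Conversely, under (3) the choice $s=1-\sigma z_\delta$ satisfies both. Their left sides are positive, so this $s$ lies in $(0,1)$. ∎

### A.2 A Corollary of the Proof

**Corollary 1** (Anti-prediction)**.** *Formulas (1) hold whenever $m_v\ge-1$. In particular, for $m_v\in[-1,0)$ the flipped rule $-\operatorname{sign}(z)$ has accuracy $F(|m_v|/\sigma)$, while*

$$\mathrm{Adv}_{\mathrm{MIA}}=2F\Big(\frac{h(1+|m_v|)}{2\sigma}\Big)-1 .$$

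These are the formulas of Proposition 2 in the source paper.

*Proof.* The derivation of (1) used Assumption 1 only through $y_vr\le2$, that is, $m_v\ge-1$. For $m_v\in[-1,0)$ we have $s=1+|m_v|$, and the flipped rule has accuracy $1-F(m_v/\sigma)=F(|m_v|/\sigma)$. ∎

### A.3 Scope of the Analysis

Neither remark below is needed for Theorem 1.

**Remark 1** (The margin range is sharp)**.** Suppose $m_v<-1$. Then $s>2$, and $\phi\neq0$ gives $h>0$. The means of $\ell$ are now $2$ under the refit and $\min\{2,(1-h)s\}$ under the trained model. Their gap is $\max\{0,\,hs-(s-2)\}<hs$, and $a_{\mathrm{rec}}=F(-1/\sigma)>F((1-s)/\sigma)$. Both formulas in (1) fail.

**Remark 2** (Every point of the frontier occurs)**.** As in the source paper, the joint-success statement treats $s$ as a free parameter at fixed leverage. It also holds as a statement about datasets, since every $(h,s)\in(0,1)\times[0,1]$ is realized in dimension one, for any $\lambda>0$.

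To see this, put $\kappa=h/(1-h)$ and choose an integer $n>1/\kappa$. Give $n$ retained nodes the representation $t\ge0$, give the target the representation $\sqrt{\kappa(\lambda+nt^2)}$, and set every label to $+1$. Then

$$h_v=\frac{\kappa}{1+\kappa}=h,\qquad m_v=\frac{\sqrt\kappa\,nt}{\sqrt{\lambda+nt^2}} .$$

The margin is continuous in $t$, vanishes at $t=0$, and tends to $\sqrt{\kappa n}>1$ as $t\to\infty$. Some $t$ therefore gives $m_v=1-s$.
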